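# Distributed Pareto Optimization on Randomly Partitioned Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Subset selection asks for $k$ out of $n$ items that maximize an objective $f$. The DPOSS algorithm runs the Pareto optimizer POSS on each of $m$ machines, and once more on the union of their results. It was analyzed for arbitrary partitions but tested on random ones, where the distributed greedy algorithm has a constant approximation ratio for monotone submodular $f$. In this paper, we show that DPOSS has no such guarantee. Let $L$ be the expected maximum load when $k$ balls are thrown into $m$ bins. For monotone submodular $f$, a uniformly random partition and the recommended number of iterations, the worst-case expected ratio of DPOSS is $\Theta(L/k)$, which tends to zero as $k$ and $m$ grow. For any fixed $\varepsilon\in(0,1/2]$, this remains true up to $n^{(1-\varepsilon)k}$ iterations per machine, whereas $2ekn^k$ iterations per run give a constant ratio. The upper bound $O(L/k)$ also holds for the distributed greedy algorithm once each machine improves its solution by swaps.

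## 1 Introduction

Many tasks, including maximum coverage and sparse regression, amount to choosing at most $k$ items that maximize a monotone set function. For submodular functions, the greedy algorithm has approximation ratio $1-1/e$ [Nemhauser *et al.*, 1978]. The POSS algorithm [Qian *et al.*, 2015], which evolves an archive of subsets of different sizes, has the same guarantee and often finds better solutions.

For data spread over $m$ machines, Qian *et al.* [2018] proposed the two-round algorithm DPOSS. For submodular functions, their guarantee is $(1-1/e)/\min\{m,k\}$ on any partition. Their experiments used uniformly random partitions, and DPOSS almost always beat the distributed greedy algorithm RandGreeDi. On such partitions, RandGreeDi has expected ratio at least $(1-1/e)/2$ [Barbosa *et al.*, 2015]. This raises the question of whether a random partition gives DPOSS a constant ratio too.

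The standard analyses of random partitions need the local solver to be *consistent*: items that it does not select must not affect its output [Barbosa *et al.*, 2015; Mirrokni and Zadimoghaddam, 2015; Chen *et al.*, 2022]. POSS can use an item to reach a solution and then delete that item, so these analyses do not apply. One might still expect a positive answer. POSS matches the greedy guarantee after a short run and finds an exact optimum after a long one, and both greedy and exact solutions give constant ratios.

In this paper, we answer the question negatively and determine the correct ratio. Let $L$ be the expected maximum load of $k$ balls in $m$ bins, and let $n_i$ be the number of items in the $i$-th run of POSS. The recommended length of that run is $2ek^2n_i$ iterations. For monotone submodular functions and uniformly random partitions, we prove the following.

- With at least the recommended number of iterations, the expected ratio is $\Omega(L/k)$. This extends to non-submodular functions through the submodularity ratio (Theorem 1).
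- With at least $2ekn_i^k$ iterations in every run, the expected ratio is at least $1/8$ (Theorem 2).
- For every $\varepsilon\in(0,1/2]$, there is an instance with $n\le(km)^{6/\varepsilon}$ on which the expected ratio is $O(L/(\varepsilon^2k))$ for all first-round run lengths from $2ek^2n_i$ to $n^{(1-\varepsilon)k}$. This holds even if the second round is solved exactly (Theorem 3). The bound $O(L/k)$ also applies to greedy followed by swap local search (Corollary 1).
- On maximum coverage with an exponentially large universe, the expected ratio can be $O(1/\min\{k,\sqrt m\})$ for all first-round run lengths from $2ek^2n_i$ to $n^{2-\varepsilon}$ (Theorem 4).

The closest negative results that we know are in [Mirrokni and Zadimoghaddam, 2015]. They show that size-$k$ summaries computed by greedy or local search on a random partition cannot guarantee more than $1/2$. They also report an observation of Ashwinkumar and Karbasi that greedy has no constant ratio if it breaks ties inconsistently. Our bounds tend to zero without any adversarial tie-breaking: machines discard valuable items because doing so strictly improves their own solutions.

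Sections 2 and 3 describe the problem and the algorithms. Section 4 proves the guarantees, Section 5 proves the matching upper bound, and Section 6 treats maximum coverage. Section 7 concludes.

## 2 Subset Selection

Let $V$ be a set of $n\ge k$ items. All objectives $f:2^V\to\mathbb R$ are monotone with $f(\emptyset)=0$. We write $v$ for $\{v\}$ and $x_+$ for $\max\{x,0\}$. A function $f$ is submodular iff its *second differences*

$$f(S\cup\{u,v\})-f(S\cup u)-f(S\cup v)+f(S)$$

are nonpositive for all $S$ and all distinct $u,v\notin S$.

**Definition 1 (Subset Selection).** *For $X\subseteq V$, let $\mathrm{opt}(X)=\max\{f(S)\mid S\subseteq X,\ |S|\le k\}$. The task is to find a set of at most $k$ items with value $OPT=\mathrm{opt}(V)$.*

**Definition 2 (Submodularity Ratio [Das and Kempe, 2011]).** *Let $\gamma$ be the largest number in $[0,1]$ such that*

$$\sum_{v\in X}\big(f(S\cup v)-f(S)\big)\ge\gamma\,\big(f(S\cup X)-f(S)\big)$$

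*for all disjoint $S,X$ with $|S|\le k-1$ and $|X|\le k$.*

This is the parameter $\gamma_{\min}$ of [Qian *et al.*, 2018]. It equals 1 for submodular functions.

**Definition 3 (Maximum Load).** *Throw $k$ balls independently and uniformly into $m$ bins. Then $L=L(k,m)$ is the expected number of balls in a fullest bin.*

We have $\max\{1,k/m\}\le L=O(k/m+\log k)$. Moreover, $L$ is $\Theta(k/m)$ for $m\le k/\log k$, $\Theta(\log k/\log\log k)$ for $m=k$, and $\Theta(1)$ for $m\ge k^2$; see, e.g., [Raab and Steger, 1998]. We will use the Chernoff bound $\Pr[Y\le\mu/2]\le e^{-\mu/8}$ for a binomial variable $Y$ with mean $\mu$.

## 3 The POSS and DPOSS Algorithms

POSS on $N$ items starts with the archive $P=\{\emptyset\}$. Each iteration has three steps.

1. Choose $S\in P$ uniformly. Obtain $S'$ by flipping the membership of each item independently with probability $1/N$.
2. Discard $S'$ if $|S'|\ge2k$. Also discard it if some member of $P$ is no larger, no less valuable, and strictly better in one of these respects.
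3. Otherwise, remove all members that are no smaller and no more valuable than $S'$, and insert $S'$.

The output is the most valuable member of $P$ with at most $k$ items.

DPOSS partitions $V$ into $V_1,\dots,V_m$ and runs POSS for $T_i$ iterations on $V_i$ to obtain $S_i$. It then runs POSS for $T_{m+1}$ iterations on $U=\bigcup_{i\le m}S_i$, and returns the best of the $m+1$ outputs. The returned value is thus at most $\mathrm{opt}(U)$. Put $n_i=|V_i|$ and $n_{m+1}=|U|$. **Throughout, each item is assigned to a machine independently and uniformly at random.**

A *rung* is a pair $(t,\theta)$ with $t<2k$. A set $S$ *meets* it if $|S|\le t$ and $f(S)\ge\theta$. Two facts follow from the update rule.

**(P1)** The archive contains $\emptyset$ and at most one set of each size, so $|P|\le2k$. Hence one iteration selects a given member and flips exactly $d\ge1$ given items with probability at least $1/(2ekN^d)$.

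**(P2)** Once a set meeting a rung has been generated, the archive always contains a set meeting that rung.

## 4 Approximation Guarantees

Theorem 1 rests on Lemma 1, which considers the machine that receives the most items of an optimal set. The running time argument is that of [Qian *et al.*, 2015; 2018]. Unlike the $1/m$ term in the earlier guarantee for DPOSS, the result needs no submodularity parameter other than $\gamma$.

**Lemma 1.** *For monotone $f$, $\mathbb E[\max_i\mathrm{opt}(V_i)]\ge\gamma(L/k)\cdot OPT$.*

*Proof.* Let $O$ be an optimal set of size $k$, and let $F_t$ be the mean value of its $t$-subsets. Adding a uniformly random missing item of $O$ and applying Definition 2 gives

$$F_{t+1}\ge\Big(1-\frac{\gamma}{k-t}\Big)F_t+\frac{\gamma}{k-t}OPT.$$

Since $(1-\gamma t/k)/(k-t)\ge1/k$, induction yields $F_t\ge\gamma(t/k)OPT$. Now condition on the numbers $|O\cap V_i|$. On the first machine with the largest number, $O\cap V_i$ is a uniformly random subset of $O$ of that size. Taking expectations proves the lemma. □

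**Theorem 1.** *For monotone $f$, DPOSS with $T_i\ge2ek^2n_i$ for all $i\le m$ returns a set of expected value at least $\frac12\gamma(1-e^{-\gamma})(L/k)\cdot OPT$.*

*Proof.* Fix the partition and a machine $i$ maximizing $\mathrm{opt}(V_i)$. Let $J$ be the largest $j\le k$ such that an archived set $S$ meets the rung

$$\big(j,\ (1-(1-\gamma/k)^j)\,\mathrm{opt}(V_i)\big).$$

If $J<k$, then Definition 2 provides an item whose addition to $S$ gains at least $(\gamma/k)(\mathrm{opt}(V_i)-f(S))$. The resulting set meets the next rung. By (P1) and (P2), $J$ never decreases, and it increases with probability at least $1/(2ekn_i)$ per iteration until it equals $k$.

A binomial variable with mean at least $k$ is at least $k$ with probability at least $1/2$ [Kaas and Buhrman, 1980]. Thus $f(S_i)\ge(1-e^{-\gamma})\mathrm{opt}(V_i)$ with probability at least $1/2$. Lemma 1 completes the proof. □

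A constant ratio is obtained when POSS has time for exhaustive search. The proof adapts the argument of [Mirrokni and Zadimoghaddam, 2015, Theorem 2.1] so that it allows any choice among optimal solutions.

**Theorem 2.** *For monotone submodular $f$, DPOSS with $T_i\ge2ekn_i^k$ for all $i\le m+1$ returns a set of expected value at least $OPT/8$.*

*Proof.* By (P1) applied to $\emptyset$, each run returns an optimal subset of its input with probability at least $\rho=1-1/e$.

Let $O=\{o_1,\dots,o_k\}$ be optimal, and put $\omega_j=f(\{o_1,\dots,o_j\})-f(\{o_1,\dots,o_{j-1}\})$. Submodularity gives $f(X)\ge\sum_{o_j\in X}\omega_j$ for all $X\subseteq O$.

Call $o$ *essential* for $X$ if $\mathrm{opt}(X\cup o)>\mathrm{opt}(X\setminus o)$. The event that $o_j$ is essential for $V_i$ is independent of where $o_j$ is assigned, and its probability $p_j$ does not depend on $i$. An essential item that lies in $V_i$ belongs to every optimal subset of $V_i$. Therefore $\Pr[o_j\in U]\ge\rho p_j$, and

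$$\mathbb E[\mathrm{opt}(U)]\ge\rho\sum_jp_j\omega_j.$$

Next, let $S$ be an optimal subset of $V_1$, and let $I\subseteq O$ consist of the items not essential for $V_1$. For $o\in I$ we have $\mathrm{opt}(V_1\cup o)=f(S)$. By submodularity, $S\cup o$ has a subset of at most $k$ items with value at least $\frac{k}{k+1}f(S\cup o)$. Hence $f(S\cup o)-f(S)\le f(S)/k$, and so $f(I)\le f(S\cup I)\le2f(S)$. It follows that

$$\mathbb E[\mathrm{opt}(U)]\ge\rho\,\mathbb E[\mathrm{opt}(V_1)]\ge\frac\rho2\sum_j(1-p_j)\omega_j.$$

The two bounds give $\mathbb E[\mathrm{opt}(U)]\ge\rho\,OPT/3$. The second round retains a fraction $\rho$ of this in expectation, and $\rho^2/3>1/8$. □

## 5 The Matching Upper Bound

Our instance has a valuable set $O$ of $k$ items, each of which can be replaced by many cheap *pieces*. A machine holding $B\subseteq O$ is guided by small gains towards a hidden *key* for $B$. The key makes the pieces of $B$ worth collecting, after which the machine profits from deleting $B$. It would do better by keeping $B$ and using the key of a disjoint set, but it cannot find such a key.

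Replacing valuable items by smaller ones is familiar from examples with adversarial partitions [Barbosa *et al.*, 2015; Mirzasoleiman *et al.*, 2016]. Hiding a planted set is standard in oracle lower bounds [Nemhauser and Wolsey, 1978; Feige *et al.*, 2011]. Here every machine receives all kinds of pieces and keys, and its own valuable items lead it to their replacements.

We first give two general lemmas. Lemma 2 is a fitness-level argument with a tail bound (cf. [Witt, 2014]). Lemma 3 will let us disregard machines that receive many items of $O$.

A *ladder* is a sequence of rungs whose first rung is met by $\emptyset$. Its non-final rungs are divided into at most $k/4$ *slow* rungs and at most $k$ *fast* rungs. If a set meets a non-final rung and no later rung, then some single flip must make it meet a later rung. For a fast rung, there must be at least $k$ such flips.

**Lemma 2.** *Let $k\ge8$, and suppose that a function on $N$ items has a ladder. With probability at least $1-2e^{-k/16}$, the archive of POSS contains a set meeting the last rung at all times $T\ge2ek^2N$.*

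*Proof.* By (P2), the latest rung met in the archive never moves back, so it suffices to consider $T=\lceil2ek^2N\rceil$. By (P1), an iteration advances with probability at least $1/(2ekN)$ from a slow rung, and at least $1/(2eN)$ from a fast rung.

If the last rung is not reached, then either $\lceil T/2\rceil$ iterations on slow rungs produce at most $k/4$ advances, or $\lceil T/2\rceil$ iterations on fast rungs produce at most $k$ advances. The corresponding binomial variables have means at least $k/2$ and $k^2/2$. By the Chernoff bound, each event has probability at most $e^{-k/16}$. □

**Lemma 3.** *Let $\ell=\lceil2L\rceil$. In Definition 3, the expected number of balls in bins of load at least $\ell$ is at most $4L$.*

*Proof.* Let $p$ be the probability that a given bin has load at least $\ell$. By Markov's inequality, all loads are below $\ell$ with probability at least $1/2$. The loads are negatively associated [Dubhashi and Ranjan, 1998], so this probability is at most $(1-p)^m\le e^{-mp}$. Thus $mp\le1$.

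By revealing the balls until a given bin has received $\ell$ of them, we see that its expected load, conditional on reaching $\ell$, is at most $\ell+k/m\le4L$. Multiplying by $mp$ gives the claim. □

**The instance.** Fix $\varepsilon\in(0,1/2]$ and assume $\varepsilon^2k\ge CL$, where $C$ is a sufficiently large absolute constant. In particular, $k$ is large. With $\ell=\lceil2L\rceil\le3L$, set

$$w=\lfloor\varepsilon k/10\rfloor,\quad q=k-w,\quad r=k-2w,\quad s=\lfloor w/\ell\rfloor-1,$$

$$b=4km,\quad Q=\lceil(km)^{5/\varepsilon}\rceil,\quad \delta=k^{-4}.$$

These satisfy

$$w\ge\max\Big\{2\ell,\frac{\varepsilon k}{20}\Big\},\qquad \frac{w}{6L}\le s+1\le\frac w\ell,\qquad r\ge\Big(1-\frac\varepsilon5\Big)k\ge0.9k.\tag{1}$$

The ground set is the disjoint union of a set $O$ of size $k$, a set $R_o$ of $b$ pieces for each $o\in O$, and a pool $D$ of size $bQ$. Thus $n\le8kmQ\le(km)^{6/\varepsilon}$.

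Below, $A$ ranges over the subsets of $O$ with $1\le|A|\le\ell$. For each $A$, choose the key $K_A$ independently and uniformly among the $b$-subsets of $D$. For $S\subseteq V$, write

$$x_o=|S\cap\{o\}|,\quad z_o=|S\cap R_o|,\quad y_A=|S\cap K_A|,\quad c_A=\sum_{o\in A}\min\{s,z_o\}.$$

Let $\psi(y)=\min\{1,((y-r)_+/w)^2\}$, which is 0 for $y\le r$ and 1 for $y\ge q$. Define

$$g(S)=|S\cap D|+\sum_{o\in O}\big(x_o+\min\{s,sx_o+z_o\}\big),\qquad h(S)=\sum_A\psi(y_A)\,c_A.$$

The function $g$ is integer-valued, monotone and submodular, and

$$g(S)\le|S|+s|S\cap O|.\tag{2}$$

Call $A$ *live* in $S$ if $A\subseteq S$ or $y_A\ge q$. Define its *progress* by

$$\pi_A(S)=\begin{cases}y_A,&y_A<q,\\ q+c_A,&y_A\ge q,\ c_A<s|A|,\\ q+c_A+|A\setminus S|,&y_A\ge q,\ c_A=s|A|.\end{cases}$$

Let $\tau(S)$ be the maximum of $(k+1)|A|+\pi_A(S)$ over all live $A$, or 0 if there is none. By Eq. (1), $0\le\pi_A\le k$ and $\tau<k^2$. Hence

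$$0\le\delta\tau(S)<k^{-2}<w^{-2}.\tag{3}$$

Finally, let $\varphi(0)=0$ and $\varphi(t+1)-\varphi(t)=(5/w)(2k+1-t)_+$. Put $M=\varphi(2k)\le15k^2/w$. The objective is

$$f(S)=g(S)+\min\{F(S),M\},\qquad F(S)=\varphi(|S|)+h(S)+\delta\tau(S).$$

Call the keys *separated* if any two share at most $k/10$ items. In that case, $r\ge0.9k$ and inclusion–exclusion give the following fact.

**(K)** The inequality $y_A>r$ holds for at most one $A$ if $|S|\le k$, and for at most two if $|S|\le2k+1$.

For a machine with $B=O\cap V_i$, let $f_B$ be the function on subsets of $V_i$ obtained by using only the sets $A\subseteq B$ in $h$ and $\tau$. Lemma 4 shows that $f$ is a valid objective. Lemma 5 shows that optimizing $f_B$ leads to the deletion of $B$, and Lemma 6 shows that the machine cannot distinguish $f$ from $f_B$.

**Lemma 4.** *The keys are separated with probability at least $1/2$. If they are separated, $f$ is monotone and submodular.*

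*Proof.* Two given keys share at least $j$ items with probability at most $\binom bjQ^{-j}\le(b/Q)^j\le k^{-8j}$. Taking $j=\lceil k/10\rceil$ and summing over at most $4^k$ pairs proves the first claim.

For the second, it suffices to consider $\min\{F,M\}$, which equals $M$ whenever $|S|\ge2k$. For $|S|\le2k$, adding an item increases $F$ by at least $5/w-k^{-2}>0$. This proves monotonicity.

Now let $|S|<2k$, and consider a second difference with items $u,v$. The first differences of $\psi$ are at most $2/w$, its second differences are at most $2/w^2$, and $c_A\le w$. The second difference of $\psi(y_A)c_A$ is therefore

- at most $(2/w^2)w=2/w$ if $u,v\in K_A$;
- at most $2/w$ if one item is in $K_A$ and the other is a piece;
- at most 0 otherwise, since $c_A$ is submodular.

By (K) applied to $S\cup\{u,v\}$, at most two terms of $h$ contribute. The term $\delta\tau$ contributes at most $2k^{-2}\le1/w$, and $\varphi$ contributes $-5/w$. So the second difference of $F$ is nonpositive. Since $F$ is monotone on the four sets involved, applying the concave nondecreasing map $\min\{\cdot,M\}$ preserves this inequality. □

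**Lemma 5.** *Suppose that the keys are separated and $1\le|B|\le\ell$. Suppose also that $V_i$ contains at least $2k$ items of $K_B$ and of each $R_o$ with $o\in B$. Then $f_B$ has a ladder whose last rung has the form $(k,\theta)$ and is met only by sets disjoint from $O$.*

*Proof.* Put $a=|B|$, and let $h,\tau,F$ denote their versions in $f_B$. Let $S\subseteq V_i$ with $|S|\le k$. By (K), $F(S)\le\varphi(k)+w+1\le M$. Thus

$$f_B(S)=\varphi(|S|)+|S|+\eta(S)+\delta\tau(S),$$

where $\eta=\sum_{o\in O}\eta_o$ and

$$\eta_o=\min\{s,sx_o+z_o\}-z_o+\psi_o\min\{s,z_o\},\qquad \psi_o=\sum_{A:\,o\in A\subseteq B}\psi(y_A)\le1.$$

We have $\eta_o\le s$ for $o\in B$. For $o\notin B$ we have $x_o=\psi_o=0$, so $\eta_o\le0$. Hence $\eta\le sa$. Also, $\eta$ is an integer multiple of $w^{-2}$.

For $t\le k$ and $p\ge0$, let $\langle t,p\rangle$ denote the rung

$$\big(t,\ \varphi(t)+t+sa+\delta((k+1)a+p)\big).$$

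Every $A\subsetneq B$ has $(k+1)|A|+\pi_A<(k+1)a$. Together with Eq. (3), this gives

$$S\text{ meets }\langle t,p\rangle\iff |S|=t,\ \ \eta(S)=sa,\ \ B\text{ is live, and }\pi_B(S)\ge p.\tag{4}$$

If $|S|<k$, adding an item of $K_B$ decreases neither $\eta$ nor $\pi_B$, and keeps a live $B$ live. Put $p_0=q+sa$, so that $p_0+a\le k$. The ladder has four phases.

*Phase 1: collecting $B$.* The rungs are $(t,\varphi(t)+(s+1)t)$ for $0\le t<a$, and they are slow. A set meeting such a rung has $h=0$, since $t\le r$. By Eq. (3) and the integrality of $g$, it has $g\ge(s+1)t$. By Eq. (2), it consists of $t$ items of $B$. Adding another item of $B$ reaches the next rung, which is $\langle a,0\rangle$ when $t=a-1$.

*Phase 2: collecting the key and the pieces.* The rungs are $\langle a+p,p\rangle$ for $0\le p<p_0$, and they are fast. Let $S$ meet one of them.

- If $y_B<q$, add an item of $K_B$. This increases $\pi_B$.
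- If $y_B\ge q$ and $z_o<s$ for some $o\in B$, add an item of $R_o$. This increases $\pi_B$, and it does not decrease $\eta$ because $\psi_o=1$.
- Otherwise $\pi_B\ge p_0\ge p+1$ already. Add an item of $K_B$.

In each case at least $k$ items are available, and by Eq. (4) the new set meets $\langle a+p+1,p+1\rangle$.

*Phase 3: deleting $B$.* The rungs are $\langle p_0+a-j,p_0+j\rangle$ for $0\le j<a$, and they are slow. A set $S$ meeting one has $\pi_B\ge p_0$, so $y_B\ge q$ and $z_o\ge s$ for all $o\in B$. If $S\cap B=\emptyset$, then $S$ already meets the later rung $\langle|S|,p_0+a\rangle$. Otherwise, delete an item of $S\cap B$. This leaves $\eta$ unchanged, keeps $B$ live and increases $\pi_B$ by one, so it reaches the next rung.

*Phase 4: filling the budget.* The rungs are $\langle t,p_0+a\rangle$ for $p_0\le t\le k$. The non-final ones are fast, since adding any item of $K_B$ reaches the next.

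There are $2a\le k/4$ slow rungs and $p_0+(k-p_0)=k$ fast rungs. A set meeting the last rung has $\pi_B\ge p_0+a$, which forces $S\cap B=\emptyset$. □

**Lemma 6.** *Fix the partition and a machine $i$. Consider a randomized procedure that accesses the objective only by evaluating at most $n^{(1-\varepsilon)k}$ subsets of $V_i$. With probability at least $1-2^{-k}$ over the keys and its random bits, its runs on $f$ and $f_B$ evaluate the same sets and obtain the same values.*

*Proof.* For $S\subseteq V_i$, we have $f(S)=f_B(S)$ unless $|S|<2k$ and $y_A>r$ for some $A\not\subseteq B$. Fix the random bits and the keys $K_A$ with $A\subseteq B$. This determines the run on $f_B$, while the other keys remain uniformly random.

For a fixed set of size below $2k$ and a fixed $A\not\subseteq B$, a union bound over its $r$-subsets gives $\Pr[y_A>r]\le4^kQ^{-r}$. There are at most $2^k$ keys. Hence the runs differ with probability at most

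$$n^{(1-\varepsilon)k}\,8^kQ^{-r}\le(64km)^kQ^{-4\varepsilon k/5}\le\big(64(km)^{-3}\big)^k\le2^{-k}.\qquad\square$$

**Theorem 3.** *There is an absolute constant $C$ with the following property. For all $k,m\ge1$ and $\varepsilon\in(0,1/2]$, there is a monotone submodular function on $n\le(km)^{6/\varepsilon}$ items such that, whenever $2ek^2n_i\le T_i\le n^{(1-\varepsilon)k}$ for all $i\le m$, DPOSS satisfies*

$$\mathbb E[\mathrm{opt}(U)]\le\frac{C}{\varepsilon^2}\cdot\frac Lk\cdot OPT.$$

*Proof.* If $\varepsilon^2k<CL$, the bound is trivial. Otherwise, use the instance above with random keys.

Call a machine with $B\ne\emptyset$ *good* if all of the following hold.

1. It has $|B|\le\ell$.
2. It has the supply of items required by Lemma 5.
3. Its runs on $f$ and $f_B$, with the same random bits, agree for $\lfloor n^{(1-\varepsilon)k}\rfloor$ iterations.
4. Its run on $f_B$ meets the last rung of Lemma 5 at all times $T\ge2ek^2n_i$.

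If the keys are separated, the output of a good machine meets the last rung for every allowed $T_i$, and so contains no item of $O$. In that case $|U\cap O|\le Z$, where $Z$ counts the items of $O$ on machines that are not good.

By Lemma 3, machines violating condition 1 contribute at most $4L$ to $\mathbb E[Z]$. Now condition on the assignment of $O$, and take a machine with $1\le|B|\le\ell$. Each supply in condition 2 is binomial with mean $4k$. By the Chernoff bound and Lemmas 2, 5 and 6, the probability that the keys are separated and this machine is not good is at most

$$(k+1)e^{-k/2}+2^{-k}+2e^{-k/16}\le1/k.$$

Thus $\mathbb E[Z\cdot\mathbf 1_{\text{separated}}]\le4L+1\le5L$. By Lemma 4, there is a fixed choice of separated keys for which $\mathbb E[Z]\le10L$, and the resulting $f$ is monotone and submodular.

By Eq. (2),

$$\mathrm{opt}(U)\le k+sZ+M\le16k^2/w+sZ,$$

whereas $OPT\ge g(O)=k(s+1)$. Using Eq. (1), we obtain

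$$\frac{\mathbb E[\mathrm{opt}(U)]}{OPT}\le\frac{96kL}{w^2}+\frac{10L}{k}\le\frac{CL}{\varepsilon^2k}.\qquad\square$$

Theorems 1 and 3 together give the worst-case ratio $\Theta(L/k)$ for fixed $\varepsilon$.

The construction also applies to other solvers. Let GS be the algorithm that selects $k$ items greedily, and then exchanges one selected item for one unselected item as long as this strictly increases the value.

**Corollary 1.** *Let each machine run GS with a fixed tie-breaking rule. It may then apply any procedure that accesses the objective only by evaluating at most $n^{k/3}$ subsets of $V_i$, and returns a feasible subset of $V_i$ that is at least as valuable. For all $k,m$, there is a monotone submodular function for which the union $U$ of the outputs has $\mathbb E[\mathrm{opt}(U)]=O(L/k)\cdot OPT$.*

*Proof.* Take $\varepsilon=1/2$. As before, we may assume $\varepsilon^2k\ge CL$. Consider GS on $f_B$ under the hypotheses of Lemma 5.

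In Phases 1 and 2, some addition always reaches the next rung, so the greedy addition does too. By comparison with adding items of $K_B$, the remaining greedy steps lead to a set meeting $\langle k,p_0\rangle$. By Eq. (4), each improving swap preserves this rung and increases $\pi_B$. While an item of $B$ remains, exchanging it for an item of $K_B$ is improving. Hence GS stops at the last rung after at most $|B|$ swaps and $O(k^2n)$ evaluations.

GS, the subsequent procedure and one evaluation of the final output together use at most $n^{k/2}$ evaluations. Apply Lemma 6 to this combined procedure, cut off at that number. When the two runs agree, the final output also meets the last rung, and so avoids $O$. The rest is the proof of Theorem 3. □

## 6 Maximum Coverage

In maximum coverage, each item is a subset of a universe, and $f(S)$ counts the elements covered by $S$. We show that DPOSS has no constant ratio on this application either. We use rational element weights, which can be removed by scaling and replicating elements. The universe is exponentially large.

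**The instance.** The notation in this section is independent of the instance in Section 5. Let $k\ge8$, and put

$$\kappa=k+1,\qquad s=\lfloor k/2\rfloor,\qquad d=\min\{k,\lfloor\sqrt m\rfloor\}.$$

The items are a set $O$ of size $d$, a large pool $D$, and $2km$ *helpers* of each type $(o,j)$ with $o\in O$ and $1\le j\le k$. The universe has two parts.

- The *common part* consists of all vectors $\sigma\in\{0,\dots,k\}^{O\cup D}$, with equal weights summing to $18\kappa$. An item $v\in O\cup D$ covers the vectors with $\sigma_v=0$. A helper of type $(o,j)$ covers those with $\sigma_o=j$.
- The *private part* has one element of weight 3 for each pool item, covered only by that item. For each type $(o,j)$, it has two elements of weights 1 and 2, covered by the helpers of that type. If $j\le s$, then $o$ also covers the element of weight 2, and we call the type *shared*.

Consider a machine with $O\cap V_i=\{o\}$. Let $f_o$ be the function on subsets of $V_i$ obtained by turning all helpers of the other items of $O$ into pool items. Then $f(S)=f_o(S)$ unless $S$ contains two such helpers.

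Suppose that $S$ contains $x\in\{0,1\}$ items of $O$, helpers of $o$ of $z$ distinct types, of which $p$ are shared, and $u$ pool items. Then

$$f_o(S)=18\kappa\Big(1-\Big(1-\frac{x+z}{\kappa}\Big)\Big(1-\frac1\kappa\Big)^u\Big)+3(z+u)+2x(s-p).\tag{5}$$

A *chain set* of size $t$, where $1\le t\le k+1$, consists of $o$ and $t-1$ of its helpers of distinct types, with as few shared types as possible. Its value is

$$\theta_t=21t-3+2\min\{s,k+1-t\}.$$

A *full set* consists of one helper of $o$ of each type, and has value $21k=\theta_k+1$. Lemma 7 shows that only these sets meet the rungs $(t,\theta_t)$.

**Lemma 7.** *Let $1\le t\le k+1$. If $|S|\le t$ and $f_o(S)\ge\theta_t$, then either $S$ is a chain set of size $t$, or $t=k$ and $S$ is full.*

*Proof.* If $x+z+u<t$, increasing $u$ strictly increases Eq. (5) and gives parameters of neither listed form. It therefore suffices to show that all other parameters with $x+z+u=t$ give a value below $\theta_t$.

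Replacing a pool item by a helper of a new type increases the covered common weight by

$$\frac{18(x+z)}{\kappa}\Big(1-\frac1\kappa\Big)^{u-1}\ge\frac{18(x+z)}{e\kappa}.$$

Suppose that $x=1$. If an unshared type is missing, such a replacement strictly increases the value. Otherwise $x+z\ge\kappa/2$, and using a shared type gains at least $9/e>2$ in the common part while losing 2 in the private part. So eliminating pool items strictly increases the value. When $u=0$, exactly the chain sets attain the maximum $\theta_t$.

Suppose that $x=0$. Each item covers weight 21, so for $t\le k-1$ the value is at most $21t<\theta_t$. For $t\in\{k,k+1\}$, a set that is not full has $u\ge1$. Replacements do not decrease the value, so we may take $u=1$. The value is then $21t-18(t-1)/\kappa<21t-3\le\theta_t$. □

**Theorem 4.** *For all $k,m\ge1$ and $\varepsilon\in(0,1)$, there is a maximum coverage instance such that, whenever $2ek^2n_i\le T_i\le n^{2-\varepsilon}$ for all $i\le m$, DPOSS satisfies*

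$$\mathbb E[\mathrm{opt}(U)]=O\big(1/\min\{k,\sqrt m\}\big)\cdot OPT,$$

*where the implied constant is absolute.*

*Proof.* The bound is trivial for $k<8$. Otherwise use the instance above, and consider a machine with $O\cap V_i=\{o\}$. Except with probability at most $ke^{-k/4}$, it has at least $k$ helpers of each type $(o,j)$. In that case Lemma 7 shows that

$$(0,0),\ (1,\theta_1),\ \dots,\ (k+1,\theta_{k+1}),\ (k,21k)$$

is a ladder for $f_o$. The first step adds $o$ and is slow. The next $k$ steps each add a helper of a suitable missing type and are fast. The last step deletes $o$ and is slow. The sets meeting the last rung are exactly the full sets. By Lemma 2, except with probability at most $2e^{-k/16}$, the output on $f_o$ avoids $o$ at all times $T\ge2ek^2n_i$.

We next compare the runs on $f$ and $f_o$. Let $n'$ be the number of items of $V_i$ that $f_o$ treats as pool items. The distribution of the run on $f_o$ is invariant under permutations of these items. For $n'\ge2k$, a given iteration therefore generates a set of size below $2k$ containing a given pair of them with probability at most $(2k/n')^2$. Larger sets are discarded in both runs.

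The total number of helpers is $H=2dk^2m$. Thus the runs differ within $n^{2-\varepsilon}$ iterations with probability at most

$$n^{2-\varepsilon}(2kH/n')^2.$$

As $|D|\to\infty$, $H$ stays fixed and $n'\ge n/(2m)$ with probability tending to 1. Choose $|D|$ so large that the runs differ with probability at most $1/k$, and that $\lceil2ek^2n\rceil\le n^{2-\varepsilon}$.

An item of $O$ that shares its machine with no other item of $O$ then enters $U$ with probability $O(1/k)$. The expected number of the remaining items of $O$ is at most $d^2/m\le1$. Hence $\mathbb E|U\cap O|=O(1)$. Finally,

$$\mathrm{opt}(U)\le18\kappa+3k+2s|U\cap O|,\qquad OPT\ge f(O)\ge2sd,$$

so the expected ratio is $O(1/d)$. □

For $m\ge k^2$, the guarantee $(1-1/e)/k$ of [Qian *et al.*, 2018] is thus tight up to a constant factor, even for maximum coverage on a random partition.

## 7 Conclusion

For monotone submodular functions on random partitions, the worst-case ratio of DPOSS is $\Theta(L/k)$, from the recommended number of iterations almost up to the cost of exhaustive search. Up to a constant factor, this is what the best single machine already guarantees. The constants in the upper bounds are large, so there is no conflict with the good results reported for $k=8$.

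A constant ratio is restored if each machine also sends its unmodified greedy solution, since $U$ then contains the union formed by RandGreeDi. We do not settle whether sending the whole archive would suffice. In our instances, the valuable items survive in its small solutions.

## References

[Barbosa *et al.*, 2015] R. Barbosa, A. Ene, H. Nguyen, and J. Ward. The power of randomization: Distributed submodular maximization on massive datasets. In *ICML*, pages 1236–1244, 2015.

[Chen *et al.*, 2022] Y. Chen, T. Dey, and A. Kuhnle. Scalable distributed algorithms for size-constrained submodular maximization in the MapReduce and adaptive complexity models. *arXiv:2206.09563*, 2022.

[Das and Kempe, 2011] A. Das and D. Kempe. Submodular meets spectral: Greedy algorithms for subset selection, sparse approximation and dictionary selection. In *ICML*, pages 1057–1064, 2011.

[Dubhashi and Ranjan, 1998] D. Dubhashi and D. Ranjan. Balls and bins: A study in negative dependence. *Random Structures & Algorithms*, 13(2):99–124, 1998.

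[Feige *et al.*, 2011] U. Feige, V. Mirrokni, and J. Vondrák. Maximizing non-monotone submodular functions. *SIAM Journal on Computing*, 40(4):1133–1153, 2011.

[Kaas and Buhrman, 1980] R. Kaas and J. M. Buhrman. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 34(1):13–18, 1980.

[Mirrokni and Zadimoghaddam, 2015] V. Mirrokni and M. Zadimoghaddam. Randomized composable core-sets for distributed submodular maximization. In *STOC*, pages 153–162, 2015. Full version: arXiv:1506.06715.

[Mirzasoleiman *et al.*, 2016] B. Mirzasoleiman, A. Karbasi, R. Sarkar, and A. Krause. Distributed submodular maximization. *Journal of Machine Learning Research*, 17(238):1–44, 2016.

[Nemhauser and Wolsey, 1978] G. L. Nemhauser and L. A. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 3(3):177–188, 1978.

[Nemhauser *et al.*, 1978] G. L. Nemhauser, L. A. Wolsey, and M. L. Fisher. An analysis of approximations for maximizing submodular set functions – I. *Mathematical Programming*, 14(1):265–294, 1978.

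[Qian *et al.*, 2015] C. Qian, Y. Yu, and Z.-H. Zhou. Subset selection by Pareto optimization. In *NIPS*, pages 1765–1773, 2015.

[Qian *et al.*, 2018] C. Qian, G. Li, C. Feng, and K. Tang. Distributed Pareto optimization for subset selection. In *IJCAI*, pages 1492–1498, 2018.

[Raab and Steger, 1998] M. Raab and A. Steger. "Balls into bins" – A simple and tight analysis. In *RANDOM*, pages 159–170, 1998.

[Witt, 2014] C. Witt. Fitness levels with tail bounds for the analysis of randomized search heuristics. *Information Processing Letters*, 114(1–2):38–41, 2014.
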